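# Tight Online Bounds for Monotone Non-Submodular Maximization with Partition Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone maximization under a partition matroid when the objective has diminishing-return ratio at least $\gamma$ and curvature at most $\alpha$. The parts are served online, one after another, as they are by the algorithm PROB of Nguyen and Thai when all budgets equal one. If $\gamma,\alpha$ are known and the parts may be arbitrarily large, we prove that the best online ratio is exactly
$$\frac1\gamma+\frac{\alpha}{1+\gamma(1-\alpha)}.$$
The lower bound holds for randomized algorithms with unlimited time and queries, and an efficient deterministic algorithm attains it. For parts of size at most $\bar n$, we show that the term $\bar n+2$ in PROB's ratio can be replaced by $\bar n$, and that no choice of its sampling distribution does better. When $\alpha=1$, no online algorithm does better.

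## 1 Introduction

Many selection problems give each group of items its own budget, and their objectives are often not submodular. Let $V=V_1\uplus\dots\uplus V_k$, let $1\le b_i\le|V_i|$ be integers, and let $f$ be a monotone set function. Nguyen and Thai [2022] studied the problem
$$\max\{f(S): |S\cap V_i|\le b_i\ \ \forall i\in[k]\}.\tag{MaxMP}$$
Suppose $f$ has diminishing-return (DR) ratio at least $\gamma$ and curvature at most $\alpha$. They proved that GREEDY has ratio at most $1/\gamma+\alpha$, and that their randomized algorithm PROB has ratio at most
$$1+\Big(\frac1\gamma+\alpha-1\Big)\Big(1-\frac1{\bar n+2}\Big),\qquad \bar n=\max_i|V_i|.$$
We follow their convention that ratios are at least one.

With unit budgets, PROB and its faster variant FASTPROB are *online*: they commit to an element of each part before looking at the next. They are also *gain rules*, meaning that they choose using only marginal gains at the current solution. This raises two questions. (1) How much can a better sampling distribution improve PROB? (2) How much can an arbitrary online algorithm improve it?

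**Our Contribution.** Write $\mu=1-1/\bar n$ and
$$R^*=\frac1\gamma+\frac{\alpha}{1+\gamma(1-\alpha)}.$$
For algorithms that are given $\gamma\in(0,1]$ and $\alpha\in[0,1]$, we determine the following optimal ratios.

| Algorithms | Instances | Optimal ratio | Theorems |
|---|---|---|---|
| all online | any $\gamma,\alpha$; unbounded parts | $R^*$ | 2, 4 |
| all online | any $\gamma,\bar n$; $\alpha=1$ | $1+\mu/\gamma$ | 1, 5 |
| online, $2^{o(n)}$ queries | any $\gamma,\bar n$; $\alpha=0$ | $1+\mu(1/\gamma-1)$ | 1, 6 |
| gain rules | any $\gamma,\alpha,\bar n$ | $1+\mu(1/\gamma+\alpha-1)$ | 1, 3 |

Here $n=|V|$. For finite $\bar n$ and $0<\alpha<1$, we locate the best online ratio with $2^{o(n)}$ queries between $\mu R^*$ and $R^*$, but do not determine it.

The last row shows that PROB is nearly optimal for the information it uses. The first row shows that more information helps, since $R^*<1/\gamma+\alpha$ whenever $0<\alpha<1$. The singleton values $f(\{e\})$ already suffice to reach $R^*$. For unbounded parts, knowing $f$ on every subset of the arrived elements gives no further improvement.

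Our main results are the lower bounds in the first two rows. The usual way to force a loss of $1/\gamma$ is to plant a valuable set that few queries cannot find. This fails against unlimited queries. We instead build functions whose values on the arrived parts do not yet determine the best current choice. We then stack these functions so that wrong choices also reduce later gains, while keeping control of both $\gamma$ and $\alpha$.

## 2 Related Work

**Online maximization.** For submodular functions, greedy selection has ratio $1+\alpha$ [Conforti and Cornuéjols, 1984]. Rajaraman and Vaze [2018] give instance-dependent refinements, including for online welfare maximization. Sampling proportionally to a power of the gain gives ratio $2-1/\bar n$ for welfare with $\bar n$ bidders [Dobzinski and Schapira, 2006] and for monotone $\bar n$-submodular functions [Iwata et al., 2016]. Theorem 1 recovers this value at $\gamma=\alpha=1$.

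The closest lower bounds also concern $\gamma=\alpha=1$. Azar et al. [2011] show that $3/2$ is optimal for online submodular Max-SAT, where each step has two options. Kapralov et al. [2013] show that $2$ is optimal for polynomial-time online welfare maximization unless NP = RP. They repeat a hard instance while resources expire, following Karp et al. [1990], and our stacking uses the same general plan. In random order, greedy beats $2$ [Buchbinder et al., 2018]. We know of no earlier tight online bound for general $\gamma$ and $\alpha$.

**Offline maximization.** Better ratios are possible offline. Sviridenko et al. [2017] obtain the optimal fraction $1-\alpha/e$ of the optimum for submodular functions. Zhang et al. [2025] approach the fraction $1-e^{-\gamma}$ under partition constraints, with the DR ratio taken over all sets. Query lower bounds of $1/\gamma$ for functions whose gains may grow by that factor appear in [Sviridenko et al., 2017; Bai and Bilmes, 2018]. Theorem 6 uses the same hidden-set method, which also appears in [Feige et al., 2011].

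**Algorithmic ideas that we use.** Our upper bounds use the exchange sequence of Nguyen and Thai [2022] and Iwata et al. [2016]. For $\gamma=1$, our second algorithm separates a linear part of $f$, as in [Sviridenko et al., 2017], and doubles its weight, as in the cost-scaled greedy of Nikolakaki et al. [2021]. It saves queries by approximate lazy evaluation [Minoux, 1978; Badanidiyuru and Vondrák, 2014].

## 3 Definitions and Notations

Objectives are monotone and normalized, so $f(\emptyset)=0$. The *gain* of $e\notin S$ is $\Delta_ef(S)=f(S\cup\{e\})-f(S)$. A set is *feasible* if it respects every budget, and *maximal* if it meets every budget with equality. Let $S^*$ be a maximal optimal solution, and put
$$n_i=|V_i|,\qquad b=\sum_i b_i,\qquad \beta=1-\alpha,\qquad \kappa=\frac1\gamma-1,\qquad u^+=\max\{u,0\}.$$
We assume $\bar n\ge2$. In this notation,
$$R^*=\frac{1+1/\gamma}{1+\beta\gamma},\qquad \frac1{R^*}=\beta\gamma+\frac{\alpha\gamma}{1+\gamma}.\tag{1}$$

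**Definition 1.** We call $f$ a *$(\gamma,\alpha)$-function* if
$$\beta\,\Delta_ef(S)\le\Delta_ef(T)\le\frac1\gamma\Delta_ef(S)\tag{2}$$
whenever $S\subseteq T$, $e\notin T$ and $T\setminus S$ is feasible. It is a *global* $(\gamma,\alpha)$-function if (2) holds without the feasibility condition.

Thus $\gamma,\alpha$ are the bounds that Nguyen and Thai call $\gamma',\alpha'$. Our algorithms need only the first condition, while our hard instances are global. Every result therefore holds under either definition.

**Definition 2.** An *online algorithm* knows $\gamma$, $\alpha$ and the matroid. For $i=1,\dots,k$, it may query $f$ on any subsets of $V_1\cup\dots\cup V_i$, feasible or not. It then irrevocably selects at most $b_i$ elements of $V_i$. It has *ratio* $R$ on a class of instances if its output $S$ satisfies $f(S^*)\le R\,\mathrm E[f(S)]$ on each fixed instance of the class.

**Definition 3.** A *gain rule* is an online algorithm that repeats the following step $b_i$ times in part $V_i$, and makes no other queries. It reads the gains of the elements of $V_i\setminus S$ at its current solution $S$, and adds one of these elements. The choice may be any randomized function of its history.

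## 4 LEVEL and BLEND Algorithms

Both algorithms add elements $e_0,\dots,e_{b-1}$ one at a time. Let $S_t=\{e_0,\dots,e_{t-1}\}$. For the analysis, we define maximal sets $S_t^*\supseteq S_t$, starting from $S_0^*=S^*$.

Suppose $e_t\in V_i$. If $e_t\in S_t^*$, put $o_t=e_t$. Otherwise let $o_t$ be an element of $(S_t^*\setminus S_t)\cap V_i$ with the largest gain at $S_t$. Set $S_{t+1}^*=(S_t^*\setminus\{o_t\})\cup\{e_t\}$. Then $S_b^*=S_b$, and $o_0,\dots,o_{b-1}$ enumerate $S^*$.

The set $T=S_t^*\setminus\{o_t\}$ is feasible and contains $S_t$. By (2), for all $s,s'\le t$,
$$f(S_t^*)-f(S_{t+1}^*)=\Delta_{o_t}f(T)-\Delta_{e_t}f(T)\le\frac1\gamma\Delta_{o_t}f(S_s)-\beta\Delta_{e_t}f(S_{s'}).\tag{3}$$

Our first algorithm changes the sampling distribution of PROB.

> **Algorithm 1: LEVEL.** Set $q=1-\beta\gamma$ and $S=\emptyset$. When $V_i$ arrives, repeat $b_i$ times:
> 1. Read $\rho_u=\Delta_uf(S)$ for all $u\in V_i\setminus S$.
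> 2. If $q=0$ or all gains are zero, add an element of largest gain.
> 3. Otherwise find $\tau\ge0$ with $\sum_{u:\rho_u>\tau}(1-\tau/\rho_u)=q$. Add one element, choosing each $u$ with $\rho_u>\tau$ with probability $(1-\tau/\rho_u)/q$.

The level $\tau$ exists because the sum is continuous in $\tau$, is at least $1\ge q$ at $\tau=0$, and vanishes for large $\tau$.

**Theorem 1.** *On $(\gamma,\alpha)$-functions, the gain rule LEVEL has ratio $1+\mu(1/\gamma+\alpha-1)$ and makes $O(\sum_i n_ib_i)$ queries.*

*Proof.* Condition on the history before step $t$. Let $p_u$ be the probability of selecting $u$, and let $\bar\rho=\sum_up_u\rho_u$. We claim that every candidate $u$ satisfies
$$(1-qp_u)\rho_u\le(1-q/\bar n)\,\bar\rho.\tag{4}$$
This is immediate in line 2. In line 3 the left side is at most $\tau$, so we may assume $\tau>0$. Let $C$ be the support of $p$ and let $m=|C|\le\bar n$. Then $\sum_{u\in C}1/\rho_u=(m-q)/\tau$, and Cauchy–Schwarz gives
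$$\bar\rho=\frac1q\sum_{u\in C}(\rho_u-\tau)\ge\frac\tau q\Big(\frac{m^2}{m-q}-m\Big)=\frac{\tau}{1-q/m}.$$
This proves (4).

Let $o$ have the largest gain in $(S_t^*\setminus S_t)\cap V_i$. Selecting $o$ leaves $S_t^*$ unchanged, and $\rho_{o_t}\le\rho_o$ in every case. By (3) and (4),
$$\begin{aligned}
\mathrm E[f(S_t^*)-f(S_{t+1}^*)]&\le\sum_{u\ne o}p_u\Big(\frac{\rho_o}\gamma-\beta\rho_u\Big)=\frac{(1-qp_o)\rho_o}{\gamma}-\beta\bar\rho\\
&\le\Big(\frac{1-q/\bar n}\gamma-\beta\Big)\bar\rho=\mu\Big(\frac1\gamma-\beta\Big)\mathrm E[f(S_{t+1})-f(S_t)].
\end{aligned}$$
Taking expectations and summing over $t$ gives the ratio. Each step in $V_i$ uses $O(n_i)$ queries. ∎

The second algorithm also uses singleton values. Put $\lambda=\beta\gamma$ and define the score
$$\phi_e(S)=\Delta_ef(S)+\lambda f(\{e\}).$$

> **Algorithm 2: BLEND**, with parameter $\epsilon\in[0,1)$. Set $S=\emptyset$. When $V_i$ arrives, store $v_e=\phi_e(S)$ for every $e\in V_i$. While $|S\cap V_i|<b_i$:
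> 1. Take $e\in V_i\setminus S$ with the largest $v_e$.
> 2. If $\phi_e(S)\ge(1-\epsilon)v_e$, add $e$ to $S$. Otherwise reset $v_e$ to $\phi_e(S)$.

**Theorem 2.** *On $(\gamma,\alpha)$-functions, the deterministic online algorithm BLEND has ratio $R^*/(1-\epsilon)$ and makes $O(\sum_in_ib_i)$ queries. If $\epsilon>0$ and $\alpha<1$, it makes $O\big(n+\frac n\epsilon\ln\frac1{\gamma(1-\alpha)}\big)$ queries.*

*Proof.* When $e_t$ is added, $v_{o_t}=\phi_{o_t}(S_s)$ for some $s\le t$, and
$$v_{o_t}\le v_{e_t}\le\frac{\phi_{e_t}(S_t)}{1-\epsilon}.$$
Apply (3) with this $s$ and with $s'=0$:
$$\begin{aligned}
f(S_t^*)-f(S_{t+1}^*)+\beta f(\{o_t\})&\le\frac{\phi_{e_t}(S_t)}{\gamma(1-\epsilon)}-\beta f(\{e_t\})\\
&=\frac{\Delta_{e_t}f(S_t)/\gamma+\epsilon\beta f(\{e_t\})}{1-\epsilon}\le\frac{1/\gamma+\epsilon}{1-\epsilon}\,\Delta_{e_t}f(S_t).
\end{aligned}$$
The last step uses (2). Telescoping $f(S^*)$ and using (2) again gives $\sum_tf(\{o_t\})\ge\gamma f(S^*)$. Summing over $t$, we obtain
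$$(1+\beta\gamma)f(S^*)\le\frac{1+1/\gamma}{1-\epsilon}f(S_b).$$
The ratio follows from (1).

An element is reset at most once between consecutive additions, which gives the first query bound. If $\lambda>0$, then (2) shows that all scores of one element at feasible sets lie within a factor $1/\lambda$ of each other. A reset multiplies the stored score by less than $1-\epsilon$. Hence each element is reset at most $\epsilon^{-1}\ln(1/\lambda)$ times. ∎

### How do these ratios compare with earlier ones?

LEVEL replaces $\bar n+2$ by $\bar n$ in the ratio of PROB, with the same query bound. BLEND with $\epsilon=0$ improves the bound $1/\gamma+\alpha$ whenever $0<\alpha<1$. For submodular functions, it collects a fraction $1-\alpha/2$ of the optimum, compared with the greedy guarantee $1/(1+\alpha)$.

## 5 Lower Bounds

The next four theorems hold for every $\gamma\in(0,1]$ and for randomized algorithms. They hold even when all budgets equal one and the objective is a global $(\gamma,\alpha)$-function.

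**Theorem 3.** *For every $\alpha\in[0,1]$ and $\bar n\ge2$, no gain rule has ratio below $1+\mu(1/\gamma+\alpha-1)$ on parts of size $\bar n$.*

**Theorem 4.** *For every $\alpha\in[0,1]$, no online algorithm has ratio below $R^*$ on parts of unrestricted size, however many queries it makes.*

**Theorem 5.** *For $\alpha=1$ and every $\bar n\ge2$, no online algorithm has ratio below $1+\mu/\gamma$ on parts of size $\bar n$, however many queries it makes.*

**Theorem 6.** *Fix $\alpha\in[0,1]$ and $\bar n\ge2$, and put $B=1+\mu\kappa$. On parts of size $\bar n$, no online algorithm making $2^{o(n)}$ queries has ratio below*
$$R_{\bar n}=\Big(\frac{1-\alpha}{B}+\frac{\alpha}{B+\mu}\Big)^{-1}.$$

The ratio of LEVEL is $B+\alpha\mu$, which equals $R_{\bar n}$ for $\alpha\in\{0,1\}$. Since $B\ge\mu/\gamma$, equation (1) also gives $R_{\bar n}\ge\mu R^*$ for all $\alpha$.

Theorems 4–6 share one construction. We describe it and prove Theorem 4 here. The remaining proofs are in the Appendix.

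### 5.1 Stacking Gadgets

**Definition 4.** A *gadget with slack $\sigma\ge0$* consists of a ground set $U$ divided into $N$ parts with unit budgets, a maximal set $O$, and two normalized set functions $A,X$ on $U$. Elements of $O$ are *right*, and the others are *wrong*. With $Y=A-X$, we require:

- **(G1)** Every gain of $A$ lies in $[1,1/\gamma]$.
- **(G2)** Every gain of $X$ lies in $[1,1/\gamma]$ for a right element, and is zero for a wrong element.
- **(G3)** $Y(O)\le0$, and $Y(T)\ge Y(S)-\sigma$ whenever $S\subseteq T$.

The gadget is *regular* if $\sigma=0$ and $A$ is supermodular.

Put $M=X(O)$. Then $0\le X\le M$ and $N\le M\le N/\gamma$. We use random gadgets in which $U$, its partition, $M$ and $\sigma$ are fixed. For $a>0$ and $\xi\le M$, a random gadget is *$(a,\xi)$-hard* if every deterministic online algorithm with objective $A$ returns a set $S$ with
$$\mathrm E[A(S)]\le a,\qquad \mathrm E[X(S)]\le\xi.$$

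Fix $\eta\in(0,1/2)$, and set
$$\delta=\frac{\gamma}{4|U|},\qquad J=\Big\lceil\frac{\ln(1/\eta)}{\delta N}\Big\rceil.$$
Present $J$ independent copies of the gadget, one after another. Let $A_j,X_j,Y_j$ be the functions of copy $j$, evaluated on the elements of $S$ in that copy. Define
$$c_j=1-\delta(M+Y_j),\qquad \Pi_j=\prod_{i<j}c_i,\qquad w_j=(1-\delta M)^{j-1}.$$
The objective is
$$f=\beta\sum_{j=1}^Jw_jA_j+\alpha g,\qquad\text{where}\quad g=\sum_{j=1}^J\Pi_jA_j.\tag{5}$$
Since $M+Y_j=(M-X_j)+A_j$ lies in $[0,2|U|/\gamma]$, we have $c_j\in[1/2,1]$.

One can view $\Pi_j$ as the amount of a resource left for copy $j$. A share $\delta M$ is reserved for the right elements and expires whether or not they are selected. Wrong selections consume a further share $\delta Y_j$.

**Lemma 1.** *The function $f$ is a global $(\gamma/\theta,1)$-function, where*
$$\theta=\exp\big(2\sigma(1+\ln(1/\eta))/N\big).$$
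*If the gadgets are regular, $f$ is a global $(\gamma,\alpha)$-function.*

*Proof.* Clearly $f(\emptyset)=0$. Define
$$D_j=1-\delta\sum_{i\ge j}A_i\prod_{j\le l<i}c_l.$$
Then $D_j\le1$ and $D_{J+1}=1$. From $1-D_j=\delta A_j+c_j(1-D_{j+1})$ we get
$$D_j=\delta(M-X_j)+c_jD_{j+1}.\tag{6}$$
In particular, $D_j\ge0$.

Let $e$ belong to copy $j$. We have $g=\sum_{i<j}\Pi_iA_i+\Pi_j(1-D_j)/\delta$, and neither $\Pi_j$ nor $D_{j+1}$ depends on copy $j$. Hence (6) gives
$$\Delta_eg=\Pi_j\big[(1-D_{j+1})\,\Delta_eX_j+D_{j+1}\,\Delta_eA_j\big].\tag{7}$$
This is nonnegative, so $f$ is monotone.

Let $S\subseteq T$ and $e\notin T$. By (G3) and $c_i\ge1/2$, we have $c_i(T)\le(1+2\delta\sigma)c_i(S)$. Also $0\le M-X_i(T)\le M-X_i(S)$. Using backward induction in (6) for the second inequality,
$$\Pi_j(T)\le(1+2\delta\sigma)^{j-1}\Pi_j(S),\qquad D_{j+1}(T)\le(1+2\delta\sigma)^{J-j}D_{j+1}(S).$$
Moreover, $(1+2\delta\sigma)^J\le\theta$, because $\delta J\le(1+\ln(1/\eta))/N$.

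If $e$ is right, the bracket in (7) always lies in $[1,1/\gamma]$. If $e$ is wrong, (7) equals $\Pi_jD_{j+1}\Delta_eA_j$. In both cases,
$$\Delta_eg(T)\le\frac\theta\gamma\,\Delta_eg(S).$$
By (G1), the first sum in (5) satisfies the same inequality. This proves the first statement.

For regular gadgets, $\theta=1$ and each $Y_j$ is monotone and nonnegative. Thus $\Pi_j\le w_j$ and $\Delta_eX_j\le\Delta_eA_j$. Now (7) gives $\Delta_ef(S)\le w_j\Delta_eA_j(S)$. By supermodularity,
$$\Delta_ef(T)\ge\beta w_j\Delta_eA_j(T)\ge\beta w_j\Delta_eA_j(S)\ge\beta\Delta_ef(S).\qquad∎$$

**Lemma 2.** *Suppose the gadget is $(a,\xi)$-hard and $N>\sigma$. On the realizations of (5), no online algorithm has ratio below*
$$(1-\eta)\Big(1-\frac\sigma N\Big)\Big(\frac{\beta a}{M}+\frac{\alpha a}{a+M-\xi}\Big)^{-1}.\tag{8}$$
*If hardness holds only against algorithms making at most $Q$ queries, the conclusion holds for algorithms making at most $Q$ queries.*

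*Proof.* At the feasible set of all right elements, (G3) gives $-\sigma\le Y_j\le0$. There we have $A_j\ge M-\sigma$ and $\Pi_j\ge w_j$. So every realization satisfies
$$\delta f(S^*)\ge\frac{M-\sigma}{M}\big(1-(1-\delta M)^J\big)\ge\Big(1-\frac\sigma N\Big)(1-\eta).\tag{9}$$

From now on, evaluate all functions at the algorithm's output. Condition on its random bits and on copies $1,\dots,j-1$. This fixes $\Pi_j$. While copy $j$ arrives, queries contain no elements of later copies, so each query to $f$ can be answered by one query to $A_j$. The algorithm therefore acts on copy $j$ as a deterministic online algorithm with objective $A_j$. Hardness gives $\mathrm E[A_j]\le a$ and
$$\mathrm E[\Pi_j(M-X_j)]\ge(M-\xi)\,\mathrm E[\Pi_j]\ge\frac{M-\xi}{a}\,\mathrm E[\Pi_jA_j].$$
By telescoping,
$$1\ge\Pi_1-\Pi_{J+1}=\delta\sum_j\Pi_j(A_j+M-X_j).$$
Taking expectations yields $\delta\,\mathrm E[g]\le a/(a+M-\xi)$. Since $\delta\sum_jw_j\le1/M$, we obtain
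$$\delta\,\mathrm E[f]\le\frac{\beta a}{M}+\frac{\alpha a}{a+M-\xi}.$$
Some fixed realization satisfies this bound with the expectation taken over the algorithm's random bits alone. Comparing with (9) proves the lemma. ∎

### 5.2 Proof of Theorem 4

The gadget contains many chains of elements, and staying on a chain is rewarded. After each step, almost all of the remaining chains end.

Let $N\ge2$. Part $t\in[N]$ consists of the pairs $(t,z)$, where $z\in[N]^N$ is a word. Choose a uniformly random word $z^*$. Call $(t,z)$ *live* if $z_s=z_s^*$ for all $s<t$. Let $C_z$ be the set of live elements with word $z$, and let $O=C_{z^*}$, which is maximal. With $x=|S\cap O|$, define
$$A(S)=|S|+\kappa\sum_z\big(|S\cap C_z|-1\big)^+,\qquad X(S)=x+\kappa(x-1)^+.$$
The chains $C_z$ are disjoint, so (G1) and (G2) hold and $A$ is supermodular. The function
$$Y(S)=|S\setminus O|+\kappa\sum_{z\ne z^*}\big(|S\cap C_z|-1\big)^+$$
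is monotone and vanishes at $O$. Thus the gadget is regular, with $M=N/\gamma-\kappa$.

Call a selected element $(t,z)$ *lucky* if $z_t=z_t^*$. The restriction of $A$ to the first $t$ parts is determined by $z_1^*,\dots,z_{t-1}^*$. The selection in part $t$ is therefore independent of $z_t^*$, and is lucky with probability at most $1/N$. So the number $L$ of lucky selections has $\mathrm E[L]\le1$.

Every right element is lucky. Also, if $(t,z)$ and $(t',z)$ are both live and $t<t'$, then $z_t=z_t^*$. Hence all selected elements of a chain, except possibly the last, are lucky. The output therefore satisfies
$$A(S)\le N+\kappa L,\qquad X(S)\le L/\gamma.$$
So the gadget is $(N+\kappa,\,1/\gamma)$-hard.

By Lemma 1, the stacked objective is a global $(\gamma,\alpha)$-function. As $N\to\infty$, the bound (8) tends to
$$(1-\eta)\Big(\beta\gamma+\frac{\alpha\gamma}{1+\gamma}\Big)^{-1}=(1-\eta)R^*.$$
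Letting $\eta\to0$ completes the proof. ∎

## 6 Discussion

Changing the distribution in PROB improves $\bar n+2$ to $\bar n$ and no further. Using singleton values improves the large-part ratio from $1/\gamma+\alpha$ to $R^*$, and no online algorithm can go beyond that. These lower bounds do not cover algorithms that inspect all parts before committing.

Two questions remain. The first is the exact online ratio for fixed $\bar n$ and $\alpha<1$. We have determined it only for $\alpha=0$ with subexponentially many queries. The second concerns unknown parameters. BLEND needs only the product $\gamma(1-\alpha)$, but an online algorithm cannot try several guesses and keep the best result. We do not know whether $R^*$ can be attained without this input.

## Appendix

In all three proofs, every part has $\bar n$ elements. The set $O$ contains one uniformly random element of each part, independently. We use Hoeffding's inequality: a sum of $N$ independent indicators exceeds its mean by at least $\eta N$ with probability at most $e^{-2\eta^2N}$.

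### A Proof of Theorem 3

Fix $\eta\in(0,1/2)$, and take $N$ large enough that $h=\lceil(1/\bar n+\eta)N\rceil<N$. Present $N$ blocks of $N$ parts each. Let $x_j$ and $y_j$ count the right and wrong elements of $S$ in block $j$. Put
$$X_j=x_j+\kappa(x_j-h)^+,\qquad H_j=(N-h-y_j)^+,\qquad M=N+\kappa(N-h),$$
with $H_0=X_{N+1}=0$. Define the normalized function
$$f=\sum_{j=1}^N\Big[X_j+\beta y_j+\alpha(N-h)-\alpha H_j\Big(1-\frac{X_{j+1}}M\Big)\Big].$$
The gain of an element $e$ of block $j$ is
$$\Delta_ef=\begin{cases}\Delta_eX_j\cdot(1+\alpha H_{j-1}/M)&\text{if $e$ is right},\\[2pt] \beta+\alpha\,\mathbf 1[y_j<N-h]\,(1-X_{j+1}/M)&\text{if $e$ is wrong}.\end{cases}$$
As the set grows, a wrong element's gain is nonincreasing within $[\beta,1]$. For a right element, the first factor is nondecreasing within $[1,1/\gamma]$, and the second is nonincreasing within $[1,1+\alpha]$. Since $1/(1+\alpha)\ge\beta$, the objective is a global $(\gamma,\alpha)$-function.

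Suppose a gain rule enters block $j$ with $H_{j-1}=0$. As long as $x_j<h$ and $y_j<N-h$, every gain it reads equals one. Condition on its random bits and on the earlier blocks. Let $P$ be the set it would select in block $j$ if all gains there were reported as one.

The set $P$ is independent of the right elements of this block. So $|P\cap O|<h$ with probability at least $1-e^{-2\eta^2N}$. In that event, the actual run follows $P$ until $y_j=N-h$. It therefore ends the block with $H_j=0$ and $x_j\le h$.

With probability at least $1-Ne^{-2\eta^2N}$, this happens in every block. Block $j$ then contributes
$$x_j+\beta y_j+\alpha(N-h)\le x_j+y_j=N.$$
On the other hand, $f(O)=NM+\alpha(N-1)(N-h)$. Hence
$$\frac{\mathrm E[f(S)]}{f(S^*)}\le\frac{N^2}{NM+\alpha(N-1)(N-h)}+Ne^{-2\eta^2N},$$
where $f(S^*)$ is the same for all $O$ by symmetry. Some fixed $O$ satisfies the same bound. As $N\to\infty$, the right side tends to $1/\big(1+(\kappa+\alpha)(\mu-\eta)\big)$. Let $\eta\to0$. ∎

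### B Proof of Theorem 5

In this gadget, the reward for a right element is withheld until the set contains an element of a later part.

Let $h=N/\bar n$ and $x=|S\cap O|$. Let $x^-$ count the right elements of $S$ that lie strictly before the last part meeting $S$, with $x^-=0$ for $S=\emptyset$. Define
$$A(S)=|S|+\kappa(x^--h)^+,\qquad X(S)=x+\kappa(x-h)^+.$$
Adding an element raises $x^-$ by zero or one:

- If it is added before the last occupied part, only the new element can become counted.
- If it is added within that part, nothing changes.
- If it is added after that part, only the right element of that part can become counted.

This proves (G1), and (G2) is immediate. Since $x-1\le x^-\le x$, we have
$$|S\setminus O|-\kappa\le Y(S)\le|S\setminus O|.$$
So (G3) holds with $\sigma=\kappa$. Also $M=N(1+\kappa\mu)$.

The restriction of $A$ to the first $t$ parts is determined by the right elements of the first $t-1$ parts. Since $A$ and $X$ are monotone, we may assume that the algorithm selects an element in every part. Each selection is then right with conditional probability $1/\bar n$, given the earlier right elements. Thus $x$ is binomial with mean $h$, and
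$$\mathrm E[(x-h)^+]\le\sqrt{\operatorname{Var}x}\le\sqrt N.$$
For large $N$, the gadget is therefore $(N+\kappa\sqrt N,\ h+\kappa\sqrt N)$-hard.

Stack it with $\alpha=1$. As $N\to\infty$, the bound (8) tends to
$$(1-\eta)\big(2+\kappa\mu-1/\bar n\big)=(1-\eta)(1+\mu/\gamma),$$
and the factor $\theta$ in Lemma 1 tends to one.

If $\gamma=1$, then $\theta=1$, and it remains only to let $\eta\to0$. If $\gamma<1$, carry out the whole construction with some $\tilde\gamma\in(\gamma,1)$ in place of $\gamma$. For large $N$ we have $\tilde\gamma/\theta\ge\gamma$, so the objective is a global $(\gamma,1)$-function. This gives the lower bound $(1-\eta)(1+\mu/\tilde\gamma)$. Let $\eta\to0$ and $\tilde\gamma\to\gamma$. ∎

### C Proof of Theorem 6

Let $h=(1/\bar n+\eta)N<N$, $x=|S\cap O|$ and $y=|S\setminus O|$. Define
$$A(S)=|S|+\kappa\max\{0,\ x-h,\ |S|-N\},\qquad X(S)=x+\kappa(x-h)^+.$$
Conditions (G1) and (G2) are immediate.

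With $u=(y-N+h)^+$, the maximum equals $(x-h+u)^+$. This is a nondecreasing convex function of the monotone supermodular function $x+u$, so $A$ is supermodular. Moreover,
$$Y=y+\kappa\big[(x-h+u)^+-(x-h)^+\big]$$
is nondecreasing in $y$ and, by convexity, in $x$. It vanishes at $O$. Thus the gadget is regular, with $M=N(1+\kappa(\mu-\eta))$.

Call $S$ *balanced* if $x\le|S|/\bar n+\eta N$. A balanced set has $x-h\le(|S|-N)/\bar n$, and therefore
$$A(S)=A_0(S):=|S|+\kappa(|S|-N)^+.$$
Any fixed set is unbalanced with probability at most $e^{-2\eta^2N}$.

Run a deterministic algorithm with at most $Q$ queries on $A_0$. Its queries and output do not depend on $O$. They are all balanced except with probability at most $p=(Q+1)e^{-2\eta^2N}$. When they are, the run on $A$ is identical, and its output has $A\le N$ and $X\le h$. Every feasible set has $A,X\le N/\gamma$. So the output satisfies
$$\mathrm E[A]\le a:=N+pN/\gamma,\qquad \mathrm E[X]\le\xi:=h+pN/\gamma.$$

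In the stacked instance, $J=\lceil4\bar n\ln(1/\eta)/\gamma\rceil$ does not depend on $N$, so $n=\bar nJN=\Theta(N)$. Thus $Q=2^{o(n)}$ implies $p\to0$, and $\xi\le M$ for large $N$. Lemmas 1 and 2 now apply. Letting $N\to\infty$ and then $\eta\to0$, we get
$$\frac Ma\to B,\qquad \frac{a+M-\xi}{a}\to B+\mu.$$
Hence (8) tends to $R_{\bar n}$. ∎
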